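# Optimal Self-Supervised Denoising under Unknown Gaussian Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines the statistical cost of training a denoiser on noisy data alone when the covariance of the Gaussian noise is unknown. The leading method for this problem constrains the expected divergence of the denoiser, and it pays an excess risk that no amount of data removes. We show that this loss is avoidable and identify the loss that is not. Suppose the signals have intrinsic dimension $k$ and the covariance lies in an arbitrary linear model. In any fixed dimension, the minimax excess risk from $n$ observations has exact order $(\log\log n/\log n)^{4\max(r/k,1)-2}$, where $r$ is an index determined by the signs of eigenvalues in the covariance model. For a scalar noise level, we also determine the logarithm of the sample complexity up to constants that do not depend on the ambient dimension. As the target error decreases, the sample complexity passes from polynomial to quasi-polynomial to stretched exponential. The upper bounds rest on a finite-sample inequality that controls the error of a moment estimator of the noise by the distance from the signals to an algebraic hypersurface.

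## 1 Introduction

In microscopy, astronomy and medical imaging, clean training examples are often unavailable, and a denoiser must be learned from noisy observations. How well this can be done depends on what is known about the noise. When it is Gaussian with known covariance, the unbiased risk estimate of Stein (1981) and Tweedie's formula (Efron, 2011; Kim and Ye, 2021) express the optimal denoiser through the law of the noisy data. Nearly parametric rates are then available in fixed dimension (Saha and Guntuboyina, 2020).

In practice the noise level is seldom known. Blind-spot methods avoid it by preventing each output coordinate from depending on its own input (Batson and Royer, 2019; Krull et al., 2019). The UNSURE method of Tachella et al. (2025) imposes the weaker constraint of zero expected divergence, and it extends to linear families of covariances. Both approaches fall short of the supervised risk even with infinite data. Tachella and Davies (2026) describe this as a trade-off between expressivity and robustness. These analyses concern particular constraints, and they leave a basic question open: *what must every learner pay for not knowing the noise, and how does the price depend on the signal and noise models?*

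The closest answers concern estimation of a scalar noise variance. Identifiability and logarithmic rates were studied by Matias (2002), Butucea and Matias (2005), and Schwarz and Van Bellegem (2010). For bounded univariate signals, Kotekal (2024) found the sharp squared-error rate $(\log\log n/\log n)^2$. Wu and Yang (2020) obtained polynomial rates for univariate signals with a fixed number of atoms. In several dimensions, Gassiat et al. (2022) recover a smooth signal density under unknown noise with independent blocks. Shen (2026) gives minimax rates for estimating the noise level from one observation when the signal law is known, and points out that such lower bounds need not imply lower bounds for denoising. To our knowledge, no minimax denoising rate was available when both a low-dimensional signal law and the noise are unknown.

Our estimator removes as much Gaussian noise from the empirical moments as positivity permits. This idea is due to Lindsay (1989). Wu and Yang (2020) analyzed it for finite mixtures, and multivariate versions are used to fit algebraic hypersurfaces (Usevich and Markovsky, 2016). Those analyses require the signal to satisfy a polynomial equation exactly. We remove this requirement by combining the Bernstein inequality for Gaussian weights with the parameter counting of the polynomial method (Guth, 2016). Our lower bounds use moment matching, as do those of Wu and Yang (2020) and Kotekal (2024).

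We make three contributions. *(i) Exact rates for every linear noise model:* we find the minimax excess risk up to constants, and show that its order depends on the noise model through a single integer. The univariate rate of Kotekal (2024) appears as the case $d=k=1$. *(ii) Dependence on the ambient dimension:* for a scalar noise level, polynomially many samples in $d$ improve on the limiting excess risk of UNSURE by any fixed power of $d$. However, no learner has sample complexity polynomial in both $d$ and the inverse error, although such a learner exists when the noise level is known. *(iii) Separate estimation of the noise:* the optimal covariance estimator uses only empirical moments and can be combined with any score estimator.

Section 2 sets up the problem. Section 3 states the rates, and Section 4 explains their form. Section 5 constructs the estimators and gives the finite-sample bounds from which the rates follow. Section 6 discusses limitations. The appendix contains a table of notation and all proofs.

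## 2 Self-supervised learning under unknown noise

We observe $n$ independent copies of
$$Y=X+\xi\in\mathbb R^d,\qquad X\sim G_0,\qquad \xi\sim N(0,\Sigma_0),$$
where $X$ and $\xi$ are independent, and both $G_0$ and $\Sigma_0$ are unknown. Let $p_0$ be the density of $Y$ and $s_0=\nabla\log p_0$ its score. We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm of a tensor, and $\|g\|_{p_0}^2=\int\|g\|^2p_0$.

### 2.1 Excess risk and the divergence constraint

The risk $\mathbb E\|f(Y)-X\|^2$ is minimized by
$$f_0(y)=\mathbb E[X\mid Y=y]=y+\Sigma_0s_0(y).$$
We denote the minimum by $\mathrm{mmse}$. The excess risk of a denoiser $f$ is $\mathcal E(f)=\|f-f_0\|_{p_0}^2$.

Suppose that $\Sigma_0=\sigma_0^2I$. Tachella et al. (2025) minimize the risk subject to $\mathbb E[\operatorname{div}f(Y)]=0$. The solution is $y+\eta s_0(y)$, with Lagrange multiplier $\eta=d/\|s_0\|_{p_0}^2$. Since $\mathrm{mmse}=d\sigma_0^2-\sigma_0^4\|s_0\|_{p_0}^2$, its excess risk is
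$$(\eta-\sigma_0^2)^2\|s_0\|_{p_0}^2=\frac{\mathrm{mmse}^2}{d\sigma_0^2-\mathrm{mmse}}.\tag{1}$$
This is positive for every nonconstant signal. For a fixed two-point signal it has order $1/d$.

### 2.2 A class of signal and noise models

Some restriction on $G_0$ is necessary, because a Gaussian component of the signal cannot be distinguished from noise. We use a quantitative form of the box-counting assumption common in self-supervised imaging (Tachella et al., 2023). For real $k,R>0$, let $\mathcal G(k,R)$ consist of the laws whose support lies in $\{\|x\|\le R\}$ and can be covered by at most $(R/h)^k$ closed balls of radius $h$, for every $0<h\le R$.

For a nonzero linear space $\mathcal S$ of symmetric $d\times d$ matrices, the noise model is
$$\mathcal N(\mathcal S)=\{\Sigma\in I+\mathcal S:\ \tfrac12I\preceq\Sigma\preceq2I\}.$$
The minimax risks for denoising and for covariance estimation are
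$$\mathcal E_n^*=\inf_{f_n}\sup\ \mathbb E\,\mathcal E(f_n),\qquad \mathcal V_n^*=\inf_{\Sigma_n}\sup\ \mathbb E\|\Sigma_n-\Sigma_0\|^2.$$
Both suprema range over $\mathcal G(k,R)\times\mathcal N(\mathcal S)$.

**Definition 1 (Inertia index).** Let $i_+(\Delta)$ and $i_-(\Delta)$ count the positive and negative eigenvalues of $\Delta$. The inertia index of $\mathcal S$ is
$$r=\min_{\Delta\in\mathcal S\setminus\{0\}}\max\{i_+(\Delta),i_-(\Delta)\}.$$

The following table gives the index of several common models.

| What is unknown | Index $r$ |
|---|---|
| One variance shared by all coordinates | $d$ |
| One variance for each of $c$ channels of equal size | $d/c$ |
| A stationary covariance on a cycle, with lags up to $\ell$, where $1\le\ell<d/2$ | between $d/2-\ell$ and $d/2$ |
| One variance per coordinate, or the whole covariance | $1$ |

In the stationary case, the eigenvalues are values of a cosine polynomial of degree at most $\ell$, so at most $2\ell$ of them vanish. For the upper bound, subtract the median eigenvalue from a nonscalar member of $\mathcal S$.

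## 3 Minimax rates for self-supervised denoising

Our first theorem covers every linear noise model.

**Theorem 2 (Fixed dimension).** *Fix $d,k,R$ and $\mathcal S$, and let $\gamma=2\max(r/k,1)-1$. As $n\to\infty$,*
$$\mathcal E_n^*\asymp\mathcal V_n^*\asymp\left(\frac{\log\log n}{\log n}\right)^{2\gamma}.$$

The supervised risk is therefore attainable in the limit, and the loss (1) is not inherent to the problem. The rate of approach is logarithmic, and its exponent measures exactly the cost of enlarging the noise model.

The constants in Theorem 2 depend on $d$. For a scalar noise level we can remove that dependence. Let $n^*(\varepsilon,d)$ be the smallest $n$ for which $\mathcal E_n^*\le\varepsilon$.

**Theorem 3 (Growing dimension).** *Let $\mathcal S=\mathbb RI$. There are $c,C,C_0>0$, depending only on $k$ and $R$, such that for all $d\ge k$ and $0<\varepsilon\le(2d)^{-C_0}$,*
$$(1/\varepsilon)^{cM}\le n^*(\varepsilon,d)\le(1/\varepsilon)^{CM}.$$
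*Here, with $u=\log(1/\varepsilon)$,*
$$M=\begin{cases}u/\log(2d/u),&u\le d,\\[2pt] d\,\varepsilon^{-k/(4d-2k)},&u>d.\end{cases}$$

When $\varepsilon$ is a fixed negative power of $d$, the exponent $M$ is bounded and polynomially many samples suffice. For smaller errors, down to $e^{-d}$, the sample complexity is quasi-polynomial in $1/\varepsilon$. Beyond that it becomes stretched exponential. With a known noise level it is polynomial throughout, by Lemma 5 below.

**Remark 4.** Logarithmic rates persist for signals produced by smooth maps. The lower bound uses at most $(2m)^r$ points in a ball of radius $2\sqrt{\tau mr}$, where $m\asymp\log n/\log\log n$, and it yields excess risk of order $\tau^2$. For any integer $j\ge1$, a sum of disjoint bump functions gives a curve through these points with $C^j$ norm $O(m^{rj}\sqrt{\tau m})$. This norm is small when $\tau$ is a sufficiently high fixed power of $1/m$.

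## 4 Intuition behind the minimax rates

This section is informal. Consider a scalar noise level, and ask how much variance $\tau$ a signal can pass off as noise. Three quantities determine the answer.

*(i) The number of visible moments.* A sample of size $n$ reveals moments up to a degree $m$ of order $\log n/\log\log n$. The signal needs to imitate a Gaussian component only up to this degree.

*(ii) The resolution of a polynomial.* Under a law with a Gaussian component of variance $\tau$, differentiation enlarges the $L^2$ norm of a polynomial of degree $m$ by a factor of at most $\sqrt{m/\tau}$. This inequality involves only moments, so an imitating signal inherits it. A nonzero polynomial therefore cannot have a zero much closer than $\sqrt{\tau/m}$ to every signal point.

*(iii) The number of available zeros.* A polynomial of degree $m$ can vanish at about $m^d$ prescribed points. This many points approximate a $k$-dimensional set to accuracy $m^{-d/k}$.

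Together these give $\sqrt{\tau/m}\lesssim m^{-d/k}$, or $\tau\lesssim m^{1-2d/k}$. A Gaussian quadrature rule attains this order. An error $\tau$ in the variance then costs order $\tau^2$ in excess risk.

In a general noise model, two covariances differ by a matrix $\Delta$ that may be indefinite. One signal can imitate the positive part of $\Delta$ while the other imitates the negative part. The part of larger rank is harder to imitate, which explains the maximum in Definition 1. The least favorable $\Delta$ gives the minimum.

For example, take signals of intrinsic dimension one in $\mathbb R^3$. With one unknown variance, the exponent in Theorem 2 is $10$. With a separate unknown variance for each coordinate, it is $2$, the same as for arbitrary bounded signals.

## 5 Estimation of the optimal denoiser

We use $f_n(y)=y+\Sigma_ns_n(y)$, where $s_n$ estimates the score and $\Sigma_n\in\mathcal N(\mathcal S)$. Since $s_0(Y)=-\Sigma_0^{-1}\mathbb E[\xi\mid Y]$, we have $\|s_0\|_{p_0}^2\le2d$. Hence
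$$\mathcal E(f_n)\le8\|s_n-s_0\|_{p_0}^2+4d\,\|\Sigma_n-\Sigma_0\|^2.\tag{2}$$

### 5.1 Estimation of the score and the noise covariance

Score matching (Hyvärinen, 2005) requires no knowledge of the noise level and has polynomial sample complexity.

**Lemma 5 (Score estimation).** *There is $C=C(k,R)$ with the following property. For every $d$ and $\mathcal S$, every $0<\varepsilon\le1/2$ and every $n\ge(d/\varepsilon)^C$, some estimator satisfies $\mathbb E\|s_n-s_0\|_{p_0}^2\le\varepsilon$ throughout $\mathcal G(k,R)\times\mathcal N(\mathcal S)$.*

We turn to the covariance. For a symmetric $q\times q$ matrix $B$, define the operator
$$H_B=\exp\Big(\tfrac12\sum_{a,b}B_{ab}\partial_a\partial_b\Big)$$
on polynomials in $q$ variables. The series terminates, and $H_BH_{B'}=H_{B+B'}$. When $B\succeq0$, the operator is convolution with $N(0,B)$.

Fix a degree $m\ge1$ and a matrix $U\in\mathbb R^{d\times q}$ with orthonormal columns. Put
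$$L_B(Q)=\frac1n\sum_{i=1}^n(H_{-B}Q)(U^\top Y_i).$$
For $B=U^\top\Sigma_0U$, this is unbiased for $\mathbb E\,Q(U^\top X)$. Call $B$ *removable* if $L_B(Q^2)\ge0$ for every polynomial $Q$ of degree at most $m$, and define
$$T_U(B)=\sup\{t\in\mathbb R:\ B+tI\text{ is removable}\}.$$
Removability says that a matrix of size $\binom{m+q}{q}$ is positive semidefinite. By the next lemma, $T_U$ can be computed by bisection.

By Definition 1, every nonzero $\Delta\in\mathcal S$ is definite on some subspace of dimension $r$. Definiteness is an open condition, and the unit sphere of $\mathcal S$ is compact. There are therefore a constant $c_{\mathcal S}>0$ and a finite family $\mathcal U$ of $d\times r$ matrices with orthonormal columns such that each $\Delta\in\mathcal S$ satisfies
$$\pm U^\top\Delta U\succeq c_{\mathcal S}\|\Delta\|I\quad\text{for some }U\in\mathcal U\text{ and some sign}.\tag{3}$$
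Our estimator is a measurable choice of
$$\Sigma_n\in\arg\min_{\Sigma\in\mathcal N(\mathcal S)}\ \max_{U\in\mathcal U}|T_U(U^\top\Sigma U)|.\tag{4}$$

**Lemma 6 (Monotonicity).** *If $B$ is removable and $B'\preceq B$, then $B'$ is removable. Each $T_U$ is finite and continuous, and*
$$\|\Sigma_n-\Sigma_0\|\le\frac2{c_{\mathcal S}}\max_{U\in\mathcal U}|T_U(U^\top\Sigma_0U)|.$$

For a scalar noise level we take $\mathcal U=\{I\}$ and $c_{\mathcal S}=1$. The estimate is then the largest removable variance, clipped to $[1/2,2]$. At $m=1$ this variance is the smallest eigenvalue of the sample covariance, as in Hsu and Kakade (2013).

### 5.2 Conditions for attainable and unattainable accuracy

The next theorem is the main step in both upper bounds. The estimator does not need to know the polynomial in its hypothesis.

**Theorem 7 (Upper bound).** *Suppose that $\|X\|\le R$ and $\Sigma_0\preceq2I$. Let $U\in\mathbb R^{d\times q}$ have orthonormal columns, and let $h\ge0$ and $0<\delta\le1$. Suppose there is a nonzero polynomial $P$ of degree at most $m$ such that $U^\top X$ is almost surely within distance $h$ of the real zero set of $P$. Then*
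$$-\delta\le T_U(U^\top\Sigma_0U)\le9m\max(h^2,\delta)$$
*with probability at least $1-n^{-1}(C_Rq^2m^7/\delta)^{2m}$, where $C_R$ depends only on $R$.*

With $h=0$ and fixed $m$ and $d$, a scalar noise variance is estimated at rate $n^{-1/(2m)}$. This applies, for instance, to a union of $m$ proper subspaces. In one dimension it recovers the rate of Wu and Yang (2020) for $m$ atoms.

The corresponding lower bound holds for all learners.

**Theorem 8 (Lower bound).** *Let $m\ge2$, $D=\binom{m+r}{r}$, $\kappa=\min(k,r)$ and $0<\tau\le1/(44r)$. Suppose that*
$$36\,\tau mr\,D^{2/\kappa-2/r}\le R^2\tag{C1}$$
*and*
$$2(22\tau r)^{m/2}\le\min\Big\{\frac1{2n},\frac{\tau^2}{32R^2}\Big\}.\tag{C2}$$
*Then $\mathcal E_n^*\ge\tau^2/64$ and $\mathcal V_n^*\ge\tau^2/8$.*

## 6 Discussion

For low-dimensional signals, ignorance of the Gaussian noise covariance increases the sample complexity but leaves the limiting risk unchanged. The zero-divergence denoiser moves the observation in the correct direction, along the score, with a multiplier that is too large. Replacing that multiplier by (4) gives the optimal rate.

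Several limitations remain. Theorem 3 determines the sample complexity up to a constant power, and that constant depends on $k$ and $R$. The score estimator in Lemma 5 uses exhaustive search, so we do not claim that the whole procedure is computationally efficient. Inequality (2) does apply to any score estimator, including a trained network. Remark 4 shows that rates for smooth generators are logarithmic, but it does not identify their exponent. Finally, the proofs use the Gaussian form of the noise, and signal-dependent models such as Poisson–Gaussian noise would need further arguments.

# Appendix

Appendix A collects the notation. Appendix B first deduces Theorems 2 and 3 from the results of Section 5, and then proves those results independently.

## A Table of notation

| Symbol | Meaning | Symbol | Meaning |
|---|---|---|---|
| $d,\ k$ | Ambient and intrinsic dimensions | $R$ | Scale of the signal class |
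| $\mathcal S,\ r$ | Covariance directions and their index | $\kappa,\ \gamma$ | $\min(k,r)$ and $2r/\kappa-1$ |
| $p_0,\ s_0,\ f_0$ | Density, score and optimal denoiser | $\mathcal E_n^*,\ \mathcal V_n^*$ | Minimax risks |
| $m$ | Polynomial degree | $H_B$ | Heat operator on polynomials |
| $L_B$ | Empirical mean after removing $B$ | $T_U(B)$ | Largest removable shift of $B$ |

## B Proofs

### B.1 Theorem 2

Constants in this proof may depend on $d,k,R$ and $\mathcal S$, and $n$ is sufficiently large.

**Upper bound.** Take $m=\lfloor c\log n/\log\log n\rfloor$ with $0<c\le1/(36+4\gamma)$, and fix $U\in\mathcal U$. For $h\le R$, the support of $U^\top X$ is covered by at most $(3R/h)^\kappa$ balls of radius $h$. This follows by projection when $k\le r$, and from the volume bound in $\mathbb R^r$ when $k>r$.

Choose $h=3R(r/m)^{r/\kappa}$. The number of balls is then at most $(m/r)^r<\binom{m+r}{r}$. The right side is the dimension of the space of polynomials of degree at most $m$, so some nonzero polynomial in this space vanishes at every center.

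Apply Theorem 7 with $\delta=m^{-\gamma-1}$. It gives $|T_U(U^\top\Sigma_0U)|\le Cm^{-\gamma}$, except with probability at most
$$n^{-1}(Cm^{8+\gamma})^{2m}\le n^{-1}m^{2m(9+\gamma)}\le n^{-1/2}.$$
Since $\|\Sigma_n-\Sigma_0\|\le3/2$ always, Lemma 6 and a union bound give
$$\mathbb E\|\Sigma_n-\Sigma_0\|^2\le C(m^{-2\gamma}+n^{-1/2}).$$
By Lemma 5, the score error is at most a fixed negative power of $n$. Inequality (2) completes the upper bound.

**Lower bound.** Take $m=\lceil4\log n/\log\log n\rceil$ and $\tau=c'm^{-\gamma}$. Since $D\le(2m)^r$, we have $mD^{2/\kappa-2/r}\le Cm^\gamma$. Thus (C1) holds for a sufficiently small $c'\le1/(44r)$.

Because $\gamma\ge1$, we also have $2(22\tau r)^{m/2}\le2m^{-m/2}=n^{-2+o(1)}$, so (C2) holds. Theorem 8 gives both lower bounds. ∎

### B.2 Theorem 3

Constants now depend only on $k$ and $R$. We choose a large constant $\lambda$ and then a large $C_0$. Recall that $u\ge C_0\log(2d)$. It follows that $M\ge1$ and $\log M\le2u$.

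Write $D=\binom{m+d}{d}$. The inequalities $(a/b)^b\le\binom ab\le(ea/b)^b$ give
$$\begin{aligned}\log D&\ge\max\{m\log(1+d/m),\ d\log(1+m/d)\},\\ \log D&\le\min\{m\log(e+ed/m),\ d\log(e+em/d)\}.\end{aligned}\tag{5}$$
All four expressions increase with real $m>0$. When $u\le d$ we write $z=d/u\ge1$, so that $M=u/\log(2z)\le2d$.

**Upper bound.** Set
$$m=\lceil\lambda M\rceil,\qquad \tau^2=\frac{\varepsilon}{64d},\qquad h^2=\delta=\frac{\tau}{9m}.$$
For large $C_0$ we have $h\le R$. We claim that $D>(R/h)^k$, or equivalently
$$\log D>\frac{ku}4+\frac k2\log(72R^2m\sqrt d).\tag{6}$$

Suppose first that $u\le d$. The right side of (6) is at most $C_1u+(k/2)\log\lambda$, where $C_1$ does not depend on $\lambda$. If $z\ge\lambda^2$, then (5) gives
$$\log D\ge\lambda u\,\frac{\log\{1+z\log(2z)/\lambda\}}{\log(2z)}\ge\frac{\lambda u}4.$$
If $z<\lambda^2$, then (5) and Bernoulli's inequality give
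$$\log D\ge uz\log\Big\{1+\frac{\lambda}{z\log(2z)}\Big\}\ge u\log\Big\{1+\frac\lambda{\log(2\lambda^2)}\Big\}.$$
Both bounds exceed $(u/2)\log\lambda$ for large $\lambda$. Hence (6) holds once $u\ge2k$ and $\log\lambda>4C_1$.

Suppose next that $u>d$, and put $x=\lambda M/d$. Then $m\le2dx$ and $\log D\ge d\log x$. Moreover,
$$(d-k/2)\log x=ku/4+(d-k/2)\log\lambda.$$
So (6) follows if $(d-k/2)\log\lambda>(k/2)\log(144R^2d^{3/2})$. Since $d-k/2\ge d/2$, one large $\lambda$ works for all $d$.

By (6), a nonzero polynomial of degree at most $m$ vanishes at the centers of an $h$-cover of the support. Theorem 7 and Lemma 6 give $\|\Sigma_n-\Sigma_0\|\le2\tau$, except with probability at most
$$\pi=n^{-1}(9C_Rd^2m^8/\tau)^{2m}.$$
Apply Lemma 5 with accuracy $\varepsilon/16$. Then (2) bounds the expected excess risk by $\varepsilon/2+\varepsilon/4+9d\pi$. Both the sample size required by Lemma 5 and the condition $9d\pi\le\varepsilon/4$ are met by some $n$ with $\log n\le CMu$.

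**Lower bound.** Set $\tau^2=128\varepsilon$. Here $r=d$ and $\kappa=k$, so (C1) becomes
$$(2/k-2/d)\log D+\log(md)+C_2\le u/2,\tag{7}$$
where $C_2=\log(36\sqrt{128}/R^2)$. If $m\le\max(16,2d)$ and $C_0$ is large, then (7) follows from $\log D\le ku/8$. In particular, it holds for $m=16$, since then $D\le(2d)^{16}$.

We claim that (7) also holds for every positive integer $m\le M/\lambda^2$. There are three cases.

1. Suppose that $u\le d$. For $m\le M/\lambda$, (5) gives
$$\log D\le\frac u\lambda\cdot\frac{1+\log\{1+\lambda z\log(2z)\}}{\log(2z)}\le\frac u\lambda\Big(2+\frac{1+\log\lambda}{\log2}\Big)\le\frac{ku}8.$$

2. Suppose that $u>d$ and $M<\lambda d$. Then $m\le d/\lambda$, so $\log D\le(d/\lambda)\log(e+e\lambda)\le ku/8$.

3. Suppose that $u>d$ and $x=M/(\lambda d)\ge1$. For $m\le dx$, we have $\log D\le d\log(2ex)$. The left side of (7) is therefore at most
$$(2d/k-1)\log(2ex)+2\log d+C_2=\frac u2-(2d/k-1)\log\frac{\lambda}{2e}+2\log d+C_2.$$
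Since $2d/k-1\ge d/k$, this is at most $u/2$ for large $\lambda$.

Take $m=\max\{16,\lfloor M/\lambda^2\rfloor\}\ge M/(2\lambda^2)$. For large $C_0$,
$$22\tau d\le e^{-u/4}\le\tfrac12,\qquad 2e^{-mu/8}\le2e^{-2u}\le\frac{\tau^2}{32R^2}.$$
Thus (C2) holds for every $n\le e^{mu/8}/4$, and Theorem 8 gives $\mathcal E_n^*\ge2\varepsilon$ for these $n$. Hence $\log n^*(\varepsilon,d)\ge mu/16\ge cMu$. ∎

### B.3 Lemma 5

Constants depend only on $k$ and $R$. Fix $0<h\le\min(R,1/2)$ and put $K=\lfloor(R/h)^k\rfloor$.

**A finite family of scores.** Consider the pairs $(G,\Sigma)$ that satisfy the following conditions:

- $G$ has at most $K$ atoms, all in a fixed $h$-net of the ball of radius $R$.
- The masses of $G$ are multiples of $1/\lceil K/h\rceil$.
- $\Sigma$ belongs to a fixed Frobenius $h$-net of $\mathcal N(\mathcal S)$.

Let $\mathcal F$ be the set of scores of the laws $G*N(0,\Sigma)$. By volume bounds, the nets can be chosen so that
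$$\log|\mathcal F|\le Kd\log(3R/h)+K\log(2+K/h)+d^2\log(6\sqrt d/h)\le(d/h)^C.$$

**Approximation.** The covering assumption gives a function $\bar X$ of $X$ that takes at most $K$ values in the net and satisfies $\|\bar X-X\|\le3h$. Round its masses to obtain $G$, at total variation cost at most $h$. Choose $\Sigma$ in the covariance net with $\|\Sigma-\Sigma_0\|_F\le h$.

Let $(X',Y')$ follow the model $(G,\Sigma)$, with density $p$, posterior mean $f$ and score $s$. By Pinsker's inequality for Gaussians, the laws of $(\bar X,Y)$ and $(X',Y')$ are within total variation distance $Ch$. With $\bar f(y)=\mathbb E[\bar X\mid Y=y]$, it follows that
$$\int\|\bar f-f\|p_0\le\int\|\bar fp_0-fp\|+R\int|p-p_0|\le Ch.$$
These posterior means have norm at most $R$, and $\|\bar f-f_0\|\le3h$. Thus $\|f-f_0\|_{p_0}^2\le Ch$.

Now
$$s(y)-s_0(y)=\Sigma^{-1}\{f(y)-f_0(y)\}+(\Sigma^{-1}-\Sigma_0^{-1})\{f_0(y)-y\}.$$
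Since $\|\Sigma^{-1}-\Sigma_0^{-1}\|\le4h$ and $\mathbb E\|f_0(Y)-Y\|^2\le2d$, we obtain $\|s-s_0\|_{p_0}^2\le Cdh$.

**Selection.** Let $s_n$ minimize the empirical mean of $\ell_s=\|s\|^2+2\operatorname{div}s$ over $\mathcal F$. Every $s\in\mathcal F$ satisfies $\|s(y)\|\le2(R+\|y\|)$. Its Jacobian is $\Sigma^{-1}\operatorname{Cov}(X'\mid Y'=y)\Sigma^{-1}-\Sigma^{-1}$, so $-2d\le\operatorname{div}s\le4R^2$. Integration by parts gives
$$\mathbb E\,\ell_s(Y)=\|s-s_0\|_{p_0}^2-\|s_0\|_{p_0}^2.$$

The losses have the common envelope $C(d+\|y\|^2)$, whose $L^2(p_0)$ norm is at most $Cd$. Symmetrization and the maximal inequality for finitely many Rademacher sums therefore yield
$$\mathbb E\|s_n-s_0\|_{p_0}^2\le Cdh+Cd\sqrt{\log(2|\mathcal F|)/n}.$$
Taking $h=c\varepsilon/d$ with $c$ small proves the lemma. ∎

### B.4 Lemma 6

Let $B$ be removable, let $B'\preceq B$, and let $Z\sim N(0,B-B')$. For $\deg Q\le m$,
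$$L_{B'}(Q^2)=L_B\big(H_{B-B'}(Q^2)\big)=\mathbb E_Z\,L_B\big(Q(\cdot+Z)^2\big)\ge0.$$
This proves the first claim.

The zero matrix is removable, so $T_U(B)\ge-\|B\|$. Taking $Q(x)=x_1$ shows that $T_U(B)<\infty$. The first claim also gives, for every real $a$,
$$B\succeq B'+aI\quad\Longrightarrow\quad T_U(B)\le T_U(B')-a.\tag{8}$$
In particular $T_U$ is 1-Lipschitz, so the minimum in (4) is attained.

Apply (3) to $\Sigma_n-\Sigma_0$. For the resulting $U$, (8) gives
$$c_{\mathcal S}\|\Sigma_n-\Sigma_0\|\le|T_U(U^\top\Sigma_nU)-T_U(U^\top\Sigma_0U)|.$$
By (4), both terms on the right have absolute value at most $\max_{U\in\mathcal U}|T_U(U^\top\Sigma_0U)|$. ∎

### B.5 Theorem 7

Let $\mu$ be the law of $U^\top X$. Put $\nu=\mu*N(0,\delta I)$, $B_0=U^\top\Sigma_0U$ and $L=L_{B_0-\delta I}$.

**Step 1: a Bernstein inequality.** For a polynomial $F$ and a standard Gaussian vector $Z$, Parseval's identity in the Hermite basis reads
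$$\mathbb EF(Z)^2=\sum_{j\ge0}\frac{\|\mathbb E\nabla^jF(Z)\|_F^2}{j!}.$$
Apply it to each entry of $\nabla^iQ(x+\sqrt tZ)$, where $t>0$. This gives the polynomial identity
$$H_{tI}\big(\|\nabla^iQ\|_F^2\big)=\sum_{j\ge0}\frac{t^j}{j!}\|\nabla^{i+j}H_{tI}Q\|_F^2.\tag{9}$$

Suppose that $\deg Q\le m$. Only terms with $i+j\le m$ occur, and for these $t^j/j!\le(m/t)^i\,t^{i+j}/(i+j)!$. Comparing (9) with its case $i=0$ shows that
$$(m/t)^iH_{tI}(Q^2)-H_{tI}\big(\|\nabla^iQ\|_F^2\big)\tag{10}$$
is a sum of squares of polynomials of degree at most $m$.

**Step 2: relative accuracy of the empirical moments.** We show that, with the stated probability,
$$\frac12\int Q^2d\nu\le L(Q^2)\le\frac32\int Q^2d\nu\qquad\text{whenever }\deg Q\le m.\tag{11}$$

Let $|Q|_1$ be the sum of the absolute values of the coefficients of $Q$. This norm is submultiplicative. If $\deg Q\le j$, then $\sum_a|\partial_aQ|_1\le j|Q|_1$. Consequently, for $j\ge1$ and any $B$ with entries bounded by $2$ in absolute value,
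$$|H_BQ|_1\le\sum_{i\le j/2}\frac{j^{2i}}{i!}|Q|_1\le e\,j^j|Q|_1.\tag{12}$$

Now let $\deg Q\le m$. For $\|x\|\le R$, expand $H_{\delta I}Q=\sum_\alpha c_\alpha(\cdot-x)^\alpha$. There are at most $(q+1)^m$ terms. By (9) and the Cauchy–Schwarz inequality,
$$H_{\delta I}(Q^2)(x)=\sum_\alpha\delta^{|\alpha|}\alpha!\,c_\alpha^2\ge\frac{\delta^m}{(q+1)^m}\Big(\sum_\alpha|c_\alpha|\Big)^2.$$
Applying (12) with $B=-\delta I$ gives $|Q|_1\le e\,m^m(1+R)^m\sum_\alpha|c_\alpha|$. Combining the two bounds and integrating over $x\sim\mu$, we obtain
$$|Q|_1^2\le e^2\{m^2(1+R)^2(q+1)/\delta\}^m\int Q^2d\nu.\tag{13}$$

Define
$$\zeta=\max_{|\alpha|\le2m}\Big|L_{B_0}(x^\alpha)-\int x^\alpha d\mu\Big|.$$
We have $L(Q^2)=L_{B_0}(H_{\delta I}(Q^2))$ and $\int Q^2d\nu=\int H_{\delta I}(Q^2)\,d\mu$. Hence (12) and (13) give
$$\Big|L(Q^2)-\int Q^2d\nu\Big|\le\zeta\,e^3\{4m^4(1+R)^2(q+1)/\delta\}^m\int Q^2d\nu.\tag{14}$$

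Each coordinate of $U^\top Y$ has $L^{4m}$ norm at most $R+\sqrt{8m}$. By Hölder's inequality, every monomial in $U^\top Y$ of degree at most $2m$ has $L^2$ norm at most $(R+\sqrt{8m})^{2m}$. The variable $\zeta$ is the largest absolute value among at most $(q+1)^{2m}$ centered sample means. Summing their variances and using (12), we get
$$\mathbb E\zeta^2\le n^{-1}e^2\{4m^2(q+1)(R+\sqrt{8m})^2\}^{2m}.$$
By Markov's inequality, the factor multiplying $\int Q^2d\nu$ in (14) exceeds $1/2$ with probability at most $n^{-1}(C_Rq^2m^7/\delta)^{2m}$. This proves (11).

**Step 3: locating the largest removable shift.** Assume (11). Its first inequality shows that $B_0-\delta I$ is removable, so $T_U(B_0)\ge-\delta$.

Put $t=9m\max(h^2,\delta)$ and $\beta=m/t$. Suppose, for a contradiction, that $T_U(B_0)>t$. By Lemma 6, the matrix $B=B_0+(t-\delta)I$ is removable. Also $L=L_B\circ H_{tI}$. Applying $L_B$ to (10) gives $L(\|\nabla^iQ\|_F^2)\le\beta^iL(Q^2)$. Together with (11), this yields
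$$\int\|\nabla^iQ\|_F^2\,d\nu\le3\beta^i\int Q^2d\nu\qquad\text{whenever }\deg Q\le m.\tag{15}$$

Take $Q=H_{-\delta I}P$, which is nonzero. Set
$$b=\int Q^2d\nu,\qquad a_i=\int\|\nabla^iP\|_F^2\,d\mu.$$
Since $\nu$ has a positive density, $b>0$. Integrating (9) against $\mu$, with $\delta$ in place of $t$, and using (15), we find
$$b=\sum_{j\ge0}\frac{\delta^j}{j!}a_j,\qquad a_i\le\int\|\nabla^iQ\|_F^2\,d\nu\le3\beta^ib.\tag{16}$$

For $\mu$-almost every $x$, the polynomial $P$ has a zero within distance $h$ of $x$. Evaluating the Taylor expansion about $x$ at that zero gives
$$|P(x)|\le\sum_{j\ge1}\frac{h^j}{j!}\|\nabla^jP(x)\|_F.$$
Minkowski's inequality and (16) then give $a_0\le3b(e^{h\sqrt\beta}-1)^2$. Since $h\sqrt\beta\le1/3$ and $\delta\beta\le1/9$, substitution in (16) gives
$$b\le3b(e^{1/3}-1)^2+3b(e^{1/9}-1)<0.83\,b.$$
This is a contradiction, so $T_U(B_0)\le t$. ∎

### B.6 Theorem 8

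**Construction.** The $m$-point Gauss–Hermite rule for $N(0,1)$ has positive weights and is exact through degree $2m-1$. Its nodes lie in $[-2\sqrt m,2\sqrt m]$, because they are the eigenvalues of a tridiagonal matrix with zero diagonal and off-diagonal entries $\sqrt1,\dots,\sqrt{m-1}$.

Take the $r$-fold product of this rule and apply Carathéodory's theorem to its moment vector. We obtain a random vector $V\in\mathbb R^r$ with at most $D$ atoms and $\|V\|\le2\sqrt{mr}$. Its moments agree with those of $Z\sim N(0,I_r)$ through total degree $m$.

Choose $\Delta\in\mathcal S$ attaining the minimum in Definition 1, with $\|\Delta\|=1$. Decompose it into positive and negative parts as $\Delta=\Delta_+-\Delta_-$. Write $\Delta_\pm=A_\pm A_\pm^\top$, where $A_\pm\in\mathbb R^{d\times r}$ and $\|A_\pm\|\le1$. The two hypotheses are
$$X_+=\sqrt\tau A_+V,\quad\Sigma_+=I,\qquad\text{and}\qquad X_-=\sqrt\tau A_-V,\quad\Sigma_-=I+\tau\Delta.$$

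**Membership in the model.** Both covariances lie in $\mathcal N(\mathcal S)$. Each signal takes at most $D$ values. These lie in a centered ball of radius $\rho=2\sqrt{\tau mr}$ within a subspace of dimension at most $r$. Condition (C1) states that $3\rho D^{1/\kappa-1/r}\le R$, and in particular $\rho\le R$.

One ball of radius $h\ge\rho$ covers the support. For $h<\rho$, the covering number is at most
$$\min\{D,(3\rho/h)^r\}\le D^{1-\kappa/r}(3\rho/h)^\kappa\le(R/h)^\kappa\le(R/h)^k.$$
Both signal laws therefore belong to $\mathcal G(k,R)$.

**Closeness of the observed laws.** Let $p_\pm$ be the two densities of $Y$. If $V$ were replaced by $Z$, both would equal the density of $N(0,I+\tau\Delta_+)$.

Fix one hypothesis and multiply the observation by $\Sigma_\pm^{-1/2}$. The signal becomes $\Gamma V$ for a matrix with $\|\Gamma\|^2\le2\tau$. Let $\phi$ be the standard Gaussian density on $\mathbb R^d$, and let $g$ and $g'$ be its convolutions with the laws of $\Gamma V$ and $\Gamma Z$. Expanding the exponential in the identity $\int\phi(y-a)\phi(y-b)/\phi(y)\,dy=e^{a^\top b}$ gives
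$$\int\frac{(g-g')^2}{\phi}=\sum_{j>m}\frac{\|\mathbb E(\Gamma V)^{\otimes j}-\mathbb E(\Gamma Z)^{\otimes j}\|_F^2}{j!}.$$
For $j>m$, both $\mathbb E\|\Gamma V\|^j$ and $\mathbb E\|\Gamma Z\|^j$ are at most $(8\tau rj)^{j/2}$. These bounds justify the expansion. Since $j!\ge(j/e)^j$ and $22\tau r\le1/2$, they also bound the sum by
$$4\sum_{j>m}(22\tau r)^j\le4(22\tau r)^m.$$
The Cauchy–Schwarz inequality gives $\mathrm{TV}(g,g')\le(22\tau r)^{m/2}$. Hence
$$\mathrm{TV}(p_+,p_-)\le\omega:=2(22\tau r)^{m/2}.$$

**Separation of the denoising problems.** Let $f$ be any denoiser, with excess risks $\mathcal E_\pm(f)$ under the two hypotheses. Projecting its output onto the ball of radius $R$ increases neither excess risk, so we may assume that $\|f(y)\|\le R$.

Choose a unit vector $v$ with $|v^\top\Delta v|=1$, and define
$$\theta_\pm=\int\{v^\top f(y)\}(v^\top y)\,p_\pm(y)\,dy.$$
Since $m\ge2$, we have $\int(v^\top y)^2p_\pm\le2$. If $f$ were the posterior mean under the corresponding hypothesis, then $\theta_\pm$ would equal $\mathbb E(v^\top X_\pm)^2=\tau v^\top\Delta_\pm v$. The Cauchy–Schwarz inequality therefore gives
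$$|\theta_\pm-\tau v^\top\Delta_\pm v|\le\sqrt{2\mathcal E_\pm(f)}.$$
A second application, together with (C2), gives
$$|\theta_+-\theta_-|\le R\int|v^\top y|\,|p_+-p_-|\le R\sqrt{8\omega}\le\tau/2.$$
The two values $\tau v^\top\Delta_\pm v$ differ by $\tau$. Thus $\sqrt{2\mathcal E_+(f)}+\sqrt{2\mathcal E_-(f)}\ge\tau/2$, and so
$$\mathcal E_+(f)+\mathcal E_-(f)\ge\tau^2/16\qquad\text{for every }f.\tag{17}$$

**Conclusion.** By (C2), the densities of the full sample satisfy
$$\int\min(p_+^{\otimes n},p_-^{\otimes n})\ge1-n\omega\ge\tfrac12.$$
Apply (17) to $f=f_n$ and integrate against this minimum. The two expected excess risks of any learner then sum to at least $\tau^2/32$, which proves $\mathcal E_n^*\ge\tau^2/64$. The same argument, applied to $\|\Sigma_n-\Sigma_+\|^2+\|\Sigma_n-\Sigma_-\|^2\ge\tau^2/2$, proves $\mathcal V_n^*\ge\tau^2/8$. ∎
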